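# The Price of Adversarial Rewards: A Reduction from Hybrid to Stochastic Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert (2025a) studied hybrid environments, in which the transition is fixed and the reward is adversarial. For convex reward classes, they bounded the regret by the decision-estimation coefficient (DEC) of the stochastic problem. Their bound, however, also pays for the log-size of the transition class, so it does not show that the two problems are comparably hard. Model-free guarantees are known only under special structure.

In this work, we compare the two problems directly. Take any transition class, any finite reward class $\mathcal R$, and any form of reward feedback. If fixed rewards from the convex hull of $\mathcal R$ can be learned in $n$ episodes, then small average regret against an adaptive adversary is achievable in about $n^2$ episodes. The remaining factor is polynomial in the inverse accuracy, in $\log|\mathcal R|$, and in the log-number of trajectories. The transition class enters only through $n$. We also prove that the square is necessary under bandit feedback, and that neither logarithmic quantity can be dropped. In particular, convexity alone does not make the hybrid problem as easy as the stochastic one.

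## 1 Introduction

The decision-estimation coefficient (Foster et al., 2021, 2023a) gives upper and lower bounds for general interactive learning. For stochastic environments, the two bounds differ by the cost of estimating the model. For fully adversarial environments, the relevant quantity is the DEC of the convexified model class (Foster et al., 2022; Xu and Zeevi, 2023). In Markov decision processes (MDPs), this is usually exponentially large.

The hybrid setting lies between these cases, and Foster et al. (2022) asked for its complexity. Liu et al. (2025a) approached the question by aggregating models that share a transition, and Chen and Rakhlin (2025) developed a closely related framework. Only the rewards then need to be convexified. This suggests an appealing principle: *for convex reward classes, adversarial rewards are about as easy as fixed rewards.*

This principle has not been established in general. The bound of Liu et al. (2025a) scales with $\log|\mathcal P|$, where $\mathcal P$ is the transition class. That term can be exponentially larger than the stochastic sample complexity, which is why model-free methods are studied (Jiang et al., 2017; Du et al., 2021; Foster et al., 2023b). In the DEC framework it has been removed for particular structures: by Liu et al. (2025a) under full information, and by Liu et al. (2025b) under bandit feedback with rewards linear in known features. It remained open whether *every* problem that is tractable with fixed rewards stays tractable with adversarial ones.

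We answer this question. Let $N_{\rm sto}$ and $N_{\rm hyb}$ be the numbers of episodes needed in the two settings.

1. **A general equivalence.** Up to constant factors in the accuracy $\varepsilon$,
$$N_{\rm sto}\ \le\ N_{\rm hyb}\ \le\ N_{\rm sto}^2\cdot \mathrm{poly}(\log|\mathcal R|,\log|\Phi|,1/\varepsilon).$$
Here $\Phi$ aggregates transition–policy pairs that have nearly the same value under every reward. One can always take $\log|\Phi|$ logarithmic in the number of trajectories. No structure is assumed on transitions, rewards or feedback. See Section 3.

2. **Model-free guarantees under bandit feedback.** Any PAC learner for fixed rewards yields a no-regret learner for adversarial MDPs, including with nonlinear rewards. Under full information, the dependence on $N_{\rm sto}$ is linear. A polynomial equivalence also holds when the reward class is unknown, as with unknown reward features. See Section 4.

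3. **Lower bounds.** The exponent $2$ is optimal, already for two-step MDPs with Bernoulli rewards. If either $\log|\Phi|$ or $\log|\mathcal R|$ is unrestricted, the gap between the two settings can be superpolynomial. See Section 5.

**Related work in the hybrid setting.** Sharp rates are known for structured classes, including tabular MDPs (Rosenberg and Mansour, 2019; Jin et al., 2020) and linear MDPs (Liu, Wei and Zhou, 2026). Liu et al. (2024) treat low-rank MDPs with unknown features. The closest general result is that of Liu et al. (2025b), which covers bilinear classes and Bellman-complete coverable MDPs with known reward features. Where these results apply, their dependence on the number of episodes is better than ours. Hanneke and Wang (2026) characterize learnability for adversarial bandits, where there is no unknown transition.

**Related techniques.** Reductions from online to offline optimization are classical for linear rewards, at a cost polynomial in the dimension (Kalai and Vempala, 2005; Awerbuch and Kleinberg, 2008; Kakade et al., 2009). A general reward class has dimension up to $|\mathcal R|$, whereas we pay a power of $\log|\mathcal R|$. Hazan and Koren (2016) rule out efficient generic reductions of this kind in an oracle model. We avoid their obstruction because one trajectory can be evaluated under all rewards at once, and because we count episodes rather than computation.

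Our algorithm builds on three known ideas:

- best responses to calibrated forecasts have low regret (Foster and Vohra, 1997; Noarov et al., 2023);
- forecasts can be chosen to defeat a given bettor (Vovk et al., 2005);
- hypotheses can act as bettors in decision making (Appel and Kosoy, 2025).

The new step is to obtain, from an arbitrary stochastic learner, bets that upper bound the regret and can be settled from partial feedback.

## 2 Preliminaries

Let $\Pi$, $\mathcal X$ and $\mathcal Z$ be finite sets of policies, trajectories and feedback symbols. A *transition* is a map $P:\Pi\to\Delta(\mathcal X)$. A *reward* $R$ consists of a payoff $r_R:\mathcal X\to[0,1]$ and a feedback kernel $F_R(\cdot|\tau)\in\Delta(\mathcal Z)$. The kernel is arbitrary. It can describe bandit feedback, full information ($z=R$), or feedback that does not reveal the payoff.

The learner knows a transition class $\mathcal P$ of any cardinality and a finite reward class $\mathcal R$. Every function of $R$ is extended linearly to mixtures $w\in\Delta(\mathcal R)$, which defines $r_w$ and $F_w$. We write
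$$V_P(\pi,w)=\mathbb E_{\tau\sim P(\pi)}[r_w(\tau)],\qquad V_P^\star(w)=\max_\pi V_P(\pi,w).$$

The environment first fixes $P\in\mathcal P$. In round $t$, it secretly chooses $w_t\in\Delta(\mathcal R)$, knowing the whole past, including the learner's past randomness. The learner chooses $\pi_t$ and observes $\tau_t\sim P(\pi_t)$ and $z_t\sim F_{w_t}(\cdot|\tau_t)$. The regret is
$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\sum_{t=1}^T\big(V_P(\pi,w_t)-V_P(\pi_t,w_t)\big).$$

### 2.1 Complexity Measures

**Hybrid complexity.** $N_{\rm hyb}(\varepsilon)$ is the least $T\ge1$ for which some algorithm has $\mathbb E[\mathrm{Reg}_T]\le\varepsilon T$ against every environment.

**Stochastic complexity.** $N_{\rm sto}(\varepsilon)$ is the least $n\ge1$ for which some algorithm outputs, after $n$ rounds, a policy $\hat\pi$ with $\mathbb E[V_P^\star(w)-V_P(\hat\pi,w)]\le\varepsilon$. This must hold for every $P\in\mathcal P$ and every constant sequence $w_t\equiv w\in\Delta(\mathcal R)$.

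Returning a uniformly random $\pi_t$ shows that
$$N_{\rm sto}(\varepsilon)\le N_{\rm hyb}(\varepsilon).\tag{1}$$

### 2.2 Markov Decision Processes

In an MDP with states $\mathcal S$, actions $\mathcal A$ and horizon $H$, a trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. A reward is a function $R:\mathcal S\times\mathcal A\to[0,1]$ with $r_R(\tau)=\sum_hR(s_h,a_h)\le1$.

Under *Bernoulli bandit feedback*, the reward function $R$ is chosen from $\mathrm{co}(\mathcal R)$, and the learner sees $H$ independent bits with means $R(s_h,a_h)$. This feedback is not linear in $R$, so we treat it separately in Section 4.

## 3 A General Reduction

Following Liu et al. (2025a), we learn over subsets of the joint space of models and policies. Our subsets record only the value of the comparator under each reward.

**Definition 1.** An *$\varepsilon$-aggregation* is a finite set $\Phi\subset[0,1]^{\mathcal R}$ with $|\Phi|\ge2$ such that, for every $P\in\mathcal P$ and $\pi\in\Pi$, some $\phi\in\Phi$ satisfies
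$$\max_{R\in\mathcal R}|V_P(\pi,R)-\phi(R)|\le\varepsilon.$$
We call its elements *cells*. The aggregation is *exact* if $\varepsilon=0$.

**Example.** The hybrid value function class $\mathcal F$ of Liu et al. (2025a) gives an exact aggregation of size at most $|\Pi||\mathcal F|$. Without any assumption, there is always an $\varepsilon$-aggregation with
$$\log|\Phi|\le\big\lceil\varepsilon^{-2}\log(2|\mathcal R|)\big\rceil\log(2|\mathcal X|).\tag{2}$$
To see this, sample $\lceil\varepsilon^{-2}\log(2|\mathcal R|)\rceil$ trajectories from $P(\pi)$. By Hoeffding's inequality, with positive probability their average payoff is $\varepsilon$-accurate for every $R$. One cell per tuple of trajectories therefore suffices.

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\mathcal P$ and $\mathcal R$, every $\varepsilon\in(0,1/4]$, and every $\varepsilon$-aggregation $\Phi$,*
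$$N_{\rm sto}(16\varepsilon)\ \le\ N_{\rm hyb}(16\varepsilon)\ \le\ C\,N_{\rm sto}(\varepsilon/2)^2\;\frac{\log|\Phi|\,\log(|\Phi||\mathcal R|/\varepsilon)}{\varepsilon^5}.$$

Theorem 2 does not follow by treating $\Phi$ as a restricted environment in the sense of Liu et al. (2025a). That would let the adversary change the transition within a cell, which can destroy learnability. Here the cells only index statistical tests, and the transition is handled by the stochastic learner.

### 3.1 Relation with DEC

For mixtures $w',w$ and a trajectory $\tau$, put $p=F_{w'}(\cdot|\tau)$ and $q=F_w(\cdot|\tau)$. Their triangular discrimination is
$$d_\tau(w',w)=\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)}\in[0,2],$$
with the convention $0/0=0$.

**Definition 3.** An *$(n,m,\varepsilon)$-explorer* takes a mixture $w$ as input and plays $n$ rounds, looking only at the trajectories. It returns a policy $\hat\pi$ and $m\ge1$ *probes* $\pi^1,\dots,\pi^m\in\Pi$. For all $P\in\mathcal P$ and $w,w'\in\Delta(\mathcal R)$, it must satisfy
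$$\mathbb E\Big[V_P^\star(w')-V_P(\hat\pi,w')-\sum_{i=1}^m\mathbb E_{\tau\sim P(\pi^i)}\,d_\tau(w',w)\Big]\le\varepsilon.\tag{3}$$

The left side of (3) is an offset DEC objective with reference model $(P,w)$. DEC-based algorithms minimize such an objective using an estimate of $P$. An explorer finds a good solution by interacting with $P$ itself.

**Lemma 4.** *Suppose a stochastic learner has error $\varepsilon$ after $n$ rounds, and reads the feedback only in a fixed set of $m_0\ge1$ rounds. Then there is an $(n,2m_0,2\varepsilon)$-explorer.*

The explorer runs the learner on the real transition, with feedback simulated from $w$. If the resulting trajectories do not distinguish $w'$ from $w$, then the run could have happened under $w'$. Its output is therefore good for $w'$ too. This is the change-of-measure argument behind DEC lower bounds (Foster et al., 2021), used here inside an algorithm.

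### 3.2 The Algorithm

With $p,q$ as above and $g=(p-q)/(p+q)$, define the *score*
$$s[w',w](\tau,z)=4\big(g(z)-\mathbb E_qg\big)-d_\tau(w',w).\tag{4}$$
This is a bet against $w$. In expectation it loses $d_\tau$ if the feedback comes from $w$, and gains $3d_\tau$ if it comes from $w'$.

Each epoch begins with a search phase that ignores the real feedback. The learner repeatedly proposes a *forecast* $w_j$ and calls the explorer on it. Each cell $\phi$ proposes a *challenger* $w_j^\phi$ and bets on it. The two updates are designed so that, at the end of the search, two properties hold for every reward the adversary might play:

- a cell drawn from the current weights makes almost no profit;
- the cell of any real policy makes a profit of roughly at least the learner's regret to that policy.

The play phase measures these profits from real feedback. Exponential weights over the cells then bounds the total profit of each cell, and hence the regret.

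---

**Algorithm 1: Reduction from hybrid to stochastic learning**

**Input:** an $(n,m,\varepsilon)$-explorer, an $\varepsilon$-aggregation $\Phi$, a horizon $T$, and $\delta\in(0,1)$. Set
$$\Lambda=3,\qquad K=\Big\lceil\frac{2\Lambda^2\log|\Phi|}{\varepsilon^2}\Big\rceil,\qquad \iota=\log\frac{8K|\Phi||\mathcal R|}{\delta},$$
$$L=\Big\lceil\frac{200m\iota}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac{\varepsilon}{34m},\qquad U=\lfloor T/K\rfloor-L(n+m+1).$$
Let $\rho_1$ be uniform on $\Phi$. For each epoch $k=1,\dots,K$, do the following.

**Search.** For $j=1,\dots,L$:

1. For all $\phi\in\Phi$ and $R\in\mathcal R$, set
$$w_j(R)\propto\exp\Big(\eta\sum_{l<j}\mathbb E_{\phi'\sim\rho_k}b_l^{\phi'}(R)\Big),\qquad w_j^\phi(R)\propto\exp\Big(\eta\sum_{l<j}\big(a_l^\phi(R)-b_l^\phi(R)\big)\Big).$$
2. Call $\phi$ *active* if $\sum_{l<j}b_l^\phi(R)\ge-2L$ for all $R$. Set $s_j^\phi=s[w_j^\phi,w_j]$ if $\phi$ is active, and $s_j^\phi=0$ otherwise.
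3. Run the explorer on $w_j$ to obtain $\hat\pi_j,\pi_j^1,\dots,\pi_j^m$. Execute each of these once, obtaining $\hat\tau_j,\tau_j^1,\dots,\tau_j^m$.
4. For all $\phi$ and $R$, compute
$$a_j^\phi(R)=\phi(R)-r_R(\hat\tau_j),\qquad b_j^\phi(R)=\sum_{i=1}^m\mathbb E_{z\sim F_R(\cdot|\tau_j^i)}\,s_j^\phi(\tau_j^i,z).$$

**Play.** In each of the next $U$ rounds, draw $j\in[L]$ and $i\in[m]$ uniformly.

- With probability $1-\varepsilon$, play $\hat\pi_j$ and set $X_t^\phi=0$ for all $\phi$.
- Otherwise, play $\pi_j^i$ and set $X_t^\phi=(m/\varepsilon)\,s_j^\phi(\tau_t,z_t)$ for all $\phi$.

**Update.** Let $G_k(\phi)=U^{-1}\sum_tX_t^\phi$, and let $\bar G_k(\phi)$ be its clipping to $[-\Lambda,\Lambda]$. Set
$$\rho_{k+1}(\phi)\propto\rho_k(\phi)\exp\big(\varepsilon\bar G_k(\phi)/\Lambda^2\big).$$

After the last epoch, play arbitrarily in any remaining rounds.

---

**Theorem 5.** *Let $\varepsilon\in(0,1/4]$ and $T\ge T_0$, where*
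$$T_0=K\Big\lceil\frac{3L(n+m+1)}{\varepsilon}\Big\rceil=O\Big(\frac{m(n+m)\,\iota\log|\Phi|}{\varepsilon^5}\Big).$$
*Then Algorithm 1 ensures $\mathrm{Reg}_T\le15\varepsilon T$ with probability at least $1-\delta$.*

Theorem 2 follows from (1), Lemma 4 with $m_0=n=N_{\rm sto}(\varepsilon/2)$, and Theorem 5 with $\delta=\varepsilon$.

Two features of the algorithm give the exponent $2$. First, the second moment of a score is bounded by a multiple of its absolute mean, so $L$ is linear in $m$. Second, Step 2 limits the loss of every cell, so the number of epochs does not depend on $m$.

**Remark 6.** Infinite reward classes can be handled by covering. Suppose each reward is within $\alpha$ of some mixture over $\mathcal R$, uniformly in $\tau$, both in payoff and in total variation of the feedback. Couple the real game with the game in which these mixtures are played. The games agree with probability at least $1-\alpha T$. Hence $\mathrm{Reg}_T\le(15\varepsilon+2\alpha)T$ with probability at least $1-\delta-\alpha T$.

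## 4 Model-Free RL with Adversarial Rewards

### 4.1 Bandit Feedback

**Corollary 7.** *Consider MDPs with an arbitrary transition class, rewards in $\mathrm{co}(\mathcal R)$, and Bernoulli bandit feedback in both settings. For $\varepsilon\in(0,1/4]$,*
$$N_{\rm sto}(16\varepsilon)\le N_{\rm hyb}(16\varepsilon)\le N_{\rm sto}(\varepsilon/2)^2\cdot\mathrm{poly}\big(H,\log|\mathcal R|,\log(|\mathcal S||\mathcal A|),1/\varepsilon\big).$$

Thus, when states, actions and elements of $\mathcal R$ have polynomial-length descriptions, the hybrid problem is polynomially learnable if and only if the stochastic problem is.

The reason for stochastic learnability does not matter. It may be low Bellman rank (Jiang et al., 2017), bilinear structure (Du et al., 2021), low Bellman eluder dimension (Jin et al., 2021), or coverability with completeness (Xie et al., 2023). The stochastic guarantee must hold for every reward in $\mathrm{co}(\mathcal R)$, and (1) shows that this requirement is necessary.

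### 4.2 Full Information

When the feedback reveals the reward, a learner needs to read it in only a few rounds. The square then disappears.

**Corollary 8.** *Suppose $z=R$. For every $\varepsilon\in(0,1/56]$ and every $\varepsilon$-aggregation $\Phi$,*
$$N_{\rm hyb}(224\varepsilon)\le N_{\rm sto}(\varepsilon)\cdot\mathrm{poly}(\log|\Phi|,\log|\mathcal R|,1/\varepsilon).$$

### 4.3 Unknown Reward Class

The admissible rewards may be tied to the transition, for example through an unknown feature map. Liu et al. (2025b) leave this case open in their framework.

We model it by a finite family $(\mathcal P_\theta,\mathcal R_\theta)_{\theta\in\Theta}$. The environment secretly fixes $\theta$ and $P\in\mathcal P_\theta$, and then uses only mixtures over $\mathcal R_\theta$. Both complexities are defined with this restriction. The union of the sets $\Delta(\mathcal R_\theta)$ need not be convex.

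**Theorem 9.** *Let $\mathcal R=\bigcup_\theta\mathcal R_\theta$. Let $\Phi$ be the disjoint union of $\varepsilon$-aggregations $\Phi_\theta$ of the pairs $(\mathcal P_\theta,\mathcal R_\theta)$. For $\varepsilon\in(0,1/4]$ and $n=N_{\rm sto}(\varepsilon/2)$,*
$$N_{\rm hyb}(16\varepsilon)=O\big(n^4\varepsilon^{-5}\log|\Phi|\,\log(n|\Phi||\mathcal R|/\varepsilon)\big).$$

The number of candidate reward classes enters only through logarithms.

## 5 Lower Bounds

All examples below are two-step MDPs. The first action determines the distribution of the second state, where a single Bernoulli reward is observed. This feedback is linear in the reward function, so the examples fit both Theorem 2 and Corollary 7. Regret lower bounds hold for the worst-case environment.

**Theorem 10.** *For every power of two $k\ge2$, there is a class with the following properties.*

- *The sets $\Pi$, $\mathcal R$, $\mathcal S$ and an exact aggregation all have size polynomial in $k$.*
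- *$N_{\rm sto}(\varepsilon)\le k\cdot\mathrm{poly}(\log k,1/\varepsilon)$ for all $\varepsilon\in(0,1)$.*
- *Every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge T/4$ for all $T\le k^2/4$.*

Hence no exponent below $2$ is possible in Theorem 2. The example has $k$ locked sources of information about the reward, and each takes about $k$ rounds to unlock. Against a fixed reward, a few well-chosen sources suffice. An adversary can keep the information in a source that is still locked.

**Theorem 11.** *For every power of two $D\ge2$, there are two classes with deterministic transitions and the following properties.*

*(a) In the first, $\log|\Pi|$ and $\log|\mathcal R|$ are $O(\log^2D)$, and $N_{\rm sto}(\varepsilon)\le\mathrm{poly}(\log D,1/\varepsilon)$. There is an exact aggregation with $\log|\Phi|=O(D\log^2D)$. Every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge T/4$ for $T\le D$, even against an oblivious adversary.*

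*(b) In the second, $\Pi$ and an exact aggregation have size $O(D^2)$, and $N_{\rm sto}(1/D)=1$. Here $\log|\mathcal R|=O(D\log D)$. Every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge T/2$ for $T\le D$.*

*Both regret bounds hold even if the hybrid learner receives full information.*

Theorem 2 must therefore depend polynomially on each of $\log|\Phi|$ and $\log|\mathcal R|$, and $\log|\Pi|$ cannot replace either.

In part (a), each difficulty is mild by itself. With fixed rewards, polylogarithmically many episodes suffice. With a known transition and full information, exponential weights over $\Pi$ does equally well. With both difficulties, more than $D$ episodes are needed. This is consistent with the bound of Liu et al. (2025a), because $\log|\mathcal P|$ is large in this example.

## 6 Discussions and Future Work

For small reward classes and aggregations, we determined the worst-case price of adversarial rewards at constant accuracy. It is quadratic under bandit feedback and linear under full information, up to logarithmic factors.

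We do not obtain optimal rates in $T$. If $N_{\rm sto}(\varepsilon)=O(\varepsilon^{-2})$ and $\Phi$ is exact, Theorem 5 gives regret $\tilde O(T^{8/9})$. We also do not know whether the exponent $4$ in Theorem 9 is necessary, or whether the exponent $2$ can be lowered for oblivious adversaries.

Finally, outside its calls to the stochastic learner, Algorithm 1 never accesses $\mathcal P$ and uses only exponential weights. It does keep a weight for every pair $(\phi,R)$. Avoiding this enumeration for structured reward classes is a natural next step.

## References

- A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
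- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023a.
- D. J. Foster, N. Golowich, J. Qian, A. Rakhlin, and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023b.
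- D. P. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- S. Hanneke and K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.
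- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- H. Liu, Z. Mhammedi, C.-Y. Wei, and J. Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. *NeurIPS*, 2024.
- H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. *COLT*, 2025a.
- H. Liu, C.-Y. Wei, and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
- H. Liu, C.-Y. Wei, and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv preprint, 2023.
- A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
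- V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 4

Run the learner on the real transition, drawing its feedback from $F_w(\cdot|\tau)$. Return its output $\hat\pi$. As probes, list twice each policy played in a feedback round.

Fix $P,w,w'$. Let $Q$ and $Q'$ be the laws of the run with feedback from $w$ and from $w'$. Put $\Delta=V_P^\star(w')-V_P(\hat\pi,w')\in[0,1]$, so that $\mathbb E_{Q'}\Delta\le\varepsilon$.

For the $i$-th feedback round, let $p_i=F_{w'}(\cdot|\tau_i)$ and $q_i=F_w(\cdot|\tau_i)$, and define
$$h_i=1-\sum_z\sqrt{p_i(z)q_i(z)},\qquad Y_i=\sqrt{p_i(z_i)/q_i(z_i)},\qquad M_i=Y_1\cdots Y_i,\qquad M_0=1.$$
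Under $Q$, condition on the run up to and including $\tau_i$. Then $\mathbb EY_i=1-h_i$ and $\mathbb EY_i^2\le1$. With $u=\min\{M_{i-1},1\}$,
$$\mathbb E(1-M_i)_+^2\le\mathbb E(1-uY_i)^2\le(1-u)^2+2uh_i\le(1-M_{i-1})_+^2+2h_i.$$
Thus $M=M_{m_0}$ satisfies $\mathbb E_Q(1-M)_+^2\le2\,\mathbb E_Q\sum_ih_i$.

The variable $M^2$ is the density, with respect to $Q$, of the absolutely continuous part of $Q'$. Hence $\mathbb E_Q[M^2\Delta]\le\varepsilon$. Since $1\le2M^2+2(1-M)_+^2$, we obtain
$$\mathbb E_Q\Delta\le2\varepsilon+4\,\mathbb E_Q\sum_ih_i.\tag{5}$$

Finally,
$$2h_i=\sum_z\frac{(p_i(z)-q_i(z))^2}{\big(\sqrt{p_i(z)}+\sqrt{q_i(z)}\big)^2}\le d_{\tau_i}(w',w).$$
Given the past and the policy $\pi_i$, the trajectory $\tau_i$ has law $P(\pi_i)$. Therefore (5) gives (3) with error $2\varepsilon$. ∎

### A.2 The Search Phase

Fix the true transition $P$ and an epoch $k$. Define the following quantities, which the learner does not observe:
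$$B^\phi(R)=\frac1L\sum_{j=1}^L\sum_{i=1}^m\mathbb E_{\tau\sim P(\pi_j^i)}\,\mathbb E_{z\sim F_R(\cdot|\tau)}\,s_j^\phi(\tau,z),\qquad\hat V_k(R)=\frac1L\sum_{j=1}^LV_P(\hat\pi_j,R).$$
Call $\phi$ *valid* if $\phi(w)\le V_P^\star(w)+\varepsilon$ for all $w\in\Delta(\mathcal R)$. For every $\pi$, a cell that approximates $(P,\pi)$ is valid.

**Lemma 12.** *With probability at least $1-5|\Phi||\mathcal R|e^{-\iota}$, the following hold for all $w\in\Delta(\mathcal R)$:*

1. *$\mathbb E_{\phi\sim\rho_k}B^\phi(w)\le2\varepsilon$;*
2. *$B^\phi(w)\ge-2-2\varepsilon$ for every $\phi$;*
3. *$\phi(w)-\hat V_k(w)\le B^\phi(w)+6\varepsilon$ for every valid $\phi$.*

*Proof.* By linearity, it suffices to prove each claim for $w$ concentrated on a single $R\in\mathcal R$. We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

**Step 1: moments of the score.** In (4), write $d=d_\tau(w',w)$ and $s=s[w',w](\tau,\cdot)$. Direct calculation gives
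$$|g|\le1,\qquad \mathbb E_pg-\mathbb E_qg=d,\qquad \mathbb E_pg^2+\mathbb E_qg^2=d.$$
Since $d\le2$, it follows that $|s|\le10$ and
$$\mathbb E_qs=-d,\qquad \mathbb E_qs^2\le16d+d^2\le18d,$$
$$\mathbb E_ps=3d,\qquad \mathbb E_ps^2\le16d+9d^2\le34d.$$

For active $\phi$, put $D_j^\phi=\sum_id_{\tau_j^i}(w_j^\phi,w_j)$. We have $|b_j^\phi|\le10m$. By Cauchy–Schwarz over $i$ and Jensen's inequality over $z$,
$$\mathbb E_{R\sim w_j}b_j^\phi(R)=-D_j^\phi,\qquad\mathbb E_{R\sim w_j}b_j^\phi(R)^2\le18mD_j^\phi,\tag{6}$$
$$\mathbb E_{R\sim w_j^\phi}b_j^\phi(R)=3D_j^\phi,\qquad\mathbb E_{R\sim w_j^\phi}b_j^\phi(R)^2\le34mD_j^\phi.\tag{7}$$

**Step 2: the forecasts.** By (6) and $\eta\le1/(18m)$, we have $\mathbb E_{R\sim w_j}\exp(\eta b_j^\phi(R))\le1$. This also holds for inactive cells, for which $b_j^\phi=0$. By Jensen's inequality over $\phi\sim\rho_k$, the normalizer of $w_j$ never increases with $j$. It starts at $|\mathcal R|$, so for all $R$,
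$$\sum_{j\le L}\mathbb E_{\phi\sim\rho_k}b_j^\phi(R)\le\frac{\log|\mathcal R|}{\eta}\le\varepsilon L.\tag{8}$$

**Step 3: limited losses.** An inactive cell stays inactive, because its sums no longer change. The last active step of a cell adds at least $-10m$. Hence, for all $\phi$ and $R$,
$$\sum_{j\le L}b_j^\phi(R)\ge-2L-10m\ge-(2+\varepsilon)L.\tag{9}$$

**Step 4: the challengers.** Fix a valid $\phi$, and let
$$Z_j=\frac1{|\mathcal R|}\sum_R\exp\Big(\eta\sum_{l\le j}\big(a_l^\phi(R)-b_l^\phi(R)\big)\Big).$$
Suppose $\phi$ is active at step $j$. Using $|a_j^\phi|\le1$, (7) and $68\eta m\le2$,
$$\frac{Z_j}{Z_{j-1}}\le1+\eta\big(a_j^\phi(w_j^\phi)-3D_j^\phi\big)+2\eta^2\big(1+34mD_j^\phi\big)\le1+\eta\big(a_j^\phi(w_j^\phi)-D_j^\phi\big)+2\eta^2.$$

Both $w_j$ and $w_j^\phi$ are determined before the explorer is called. By validity and (3), the conditional expectation of $a_j^\phi(w_j^\phi)-D_j^\phi$ is at most $2\varepsilon$. Since $2\eta\le\varepsilon$, the process $e^{-3\eta\varepsilon j}Z_j$, frozen once $\phi$ becomes inactive, is a nonnegative supermartingale starting at $1$.

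By Lemma 13, this process stays below $e^\iota/|\mathcal R|$, except with probability $|\mathcal R|e^{-\iota}$. On that event, for every active step $j$ and every $R$,
$$\sum_{l\le j}\big(a_l^\phi(R)-b_l^\phi(R)\big)\le3\varepsilon j+\frac\iota\eta\le4\varepsilon L.\tag{10}$$
This implies $\sum_{l\le j}b_l^\phi(R)\ge-L-4\varepsilon L\ge-2L$, so $\phi$ is active at the next step. By induction, (10) holds with $j=L$.

**Step 5: from samples to expectations.** Each score and probe is fixed before the corresponding trajectory $\tau_j^i$ is drawn. Apply Lemma 14(a) to the $mL$ terms of $\sum_jb_j^\phi(R)$, which lie in $[-10,10]$, and to the $L$ terms $r_R(\hat\tau_j)$. By the choice of $L$, each of the bounds
$$\Big|\frac1L\sum_jb_j^\phi(R)-B^\phi(R)\Big|\le\varepsilon,\qquad\Big|\frac1L\sum_jr_R(\hat\tau_j)-\hat V_k(R)\Big|\le\varepsilon$$
fails with probability at most $2e^{-\iota}$.

Combining these bounds with (8), (9) and (10) gives the three claims. A union bound over $\phi$ and $R$ gives the stated probability. ∎

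### A.3 Proof of Theorem 5

The condition $T\ge T_0$ implies
$$U\ge\frac{2L(n+m+1)}\varepsilon\ge\frac{400m^2\iota}{\varepsilon^3}.$$

Consider a play round of epoch $k$, conditioned on the past and on $w_t$. The variable $X_t^\phi$ has mean $B^\phi(w_t)$, second moment at most $100m^2/\varepsilon$, and magnitude at most $10m/\varepsilon$. Let $\bar w_k$ be the average of $w_t$ over the play phase. Lemma 14(b) with $\lambda=\varepsilon^2/(200m^2)$ gives
$$\Pr\big(|G_k(\phi)-B^\phi(\bar w_k)|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^3U}{400m^2}\Big)\le2e^{-\iota}.$$

Suppose these estimates and the conclusions of Lemma 12 hold in all epochs. This fails with probability at most $7K|\Phi||\mathcal R|e^{-\iota}$.

By the second claim of Lemma 12, $G_k(\phi)\ge-2-3\varepsilon\ge-\Lambda$. Clipping can therefore only decrease $G_k$, and the first claim gives
$$\mathbb E_{\phi\sim\rho_k}\bar G_k(\phi)\le3\varepsilon.$$
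Lemma 15 and the choice of $K$ now give, for every $\phi$,
$$\sum_k\bar G_k(\phi)\le3\varepsilon K+\frac{\Lambda^2\log|\Phi|}\varepsilon+\frac{\varepsilon K}2\le4\varepsilon K.\tag{11}$$

Take any $\pi$, and let $\phi$ approximate $(P,\pi)$. The third claim gives $\phi(\bar w_k)-\hat V_k(\bar w_k)\le G_k(\phi)+7\varepsilon$. The left side is at most $1$, so the inequality also holds with $\bar G_k$ in place of $G_k$. Hence
$$V_P(\pi,\bar w_k)-\hat V_k(\bar w_k)\le\bar G_k(\phi)+8\varepsilon.$$
By (11), simultaneously for all $\pi$,
$$\sum_k\ \sum_{t\text{ in play phase }k}\big(V_P(\pi,w_t)-\hat V_k(w_t)\big)\le12\varepsilon KU.$$

In a play round, the conditional mean of $V_P(\pi_t,w_t)$ is at least $\hat V_k(w_t)-\varepsilon$. By Lemma 14(a), the total deviation from these means is at most $\varepsilon KU$, except with probability $2e^{-\iota}$. The play rounds thus contribute at most $14\varepsilon T$ to the regret.

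There are at most $KL(n+m+1)+K\le\varepsilon T$ other rounds, each contributing at most $1$. The total failure probability is at most $8K|\Phi||\mathcal R|e^{-\iota}=\delta$. ∎

## Appendix B. Omitted Proofs in Section 4

**Proof of Corollary 7.** The first inequality follows as in (1). For the second, the hybrid learner draws $h\in[H]$ uniformly and keeps only $z=(h,\text{the }h\text{-th bit})$. This feedback is linear in the reward function, so it fits the protocol of Section 2. Let $d_\tau$ refer to this feedback.

Run the stochastic learner for $n=N_{\rm sto}(\varepsilon/2)$ episodes, simulating all $H$ independent bits from the reward function defined by $w$. The proof of (5) does not use linearity of the feedback, so it applies to this run.

Let $h_{i,1},\dots,h_{i,H}$ be the analogues of $h_i$ for the individual bits. Then
$$h_i=1-\prod_{l=1}^H(1-h_{i,l})\le\sum_{l=1}^Hh_{i,l}\le\frac H2\,d_{\tau_i}(w',w).$$
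Listing each played policy $2H$ times therefore gives an $(n,2Hn,\varepsilon)$-explorer. Apply Theorem 5 with $\delta=\varepsilon$ and the aggregation (2), using $\log|\mathcal X|\le H\log(|\mathcal S||\mathcal A|)$. ∎

**Proof of Corollary 8.** Read the feedback in the first $m_0=\lceil\varepsilon^{-2}\log(2|\Phi|)\rceil$ rounds, and let $\hat w$ be its empirical distribution. By Hoeffding's maximal inequality,
$$\mathbb E\max_\pi|V_P(\pi,w)-V_P(\pi,\hat w)|\le2\varepsilon+\mathbb E\max_\phi|\phi(w)-\phi(\hat w)|\le3\varepsilon.$$
Now run the original learner for $n=N_{\rm sto}(\varepsilon)$ rounds, with feedback simulated from $\hat w$. Its output has expected error at most $7\varepsilon$ under $w$.

Lemma 4 gives an $(n+m_0,2m_0,14\varepsilon)$-explorer. Apply Theorem 5 with both accuracy and failure probability equal to $14\varepsilon$. ∎

**Proof of Theorem 9.** The proof of Lemma 4 uses the learner's guarantee only under $w'$. After extending the learner arbitrarily to all histories, we obtain an explorer with $m=2n$. It satisfies (3) for every $\theta$, $P\in\mathcal P_\theta$, $w'\in\Delta(\mathcal R_\theta)$ and $w\in\Delta(\mathcal R)$.

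Make three changes to Algorithm 1:

- the challengers of $\phi\in\Phi_\theta$ are distributions on $\mathcal R_\theta$;
- every cell is always active;
- $\Lambda=11m$.

Let $\theta$ be the true index. Call $\phi$ valid if $\phi\in\Phi_\theta$ and $\phi(w)\le V_P^\star(w)+\varepsilon$ for all $w\in\Delta(\mathcal R_\theta)$.

In Lemma 12, Steps 1, 2 and 5 are unchanged, and Step 4 applies with $\mathcal R_\theta$ in place of $\mathcal R$. This proves the first and third claims for all $w\in\Delta(\mathcal R_\theta)$, which covers every $\bar w_k$.

The second claim was used only to show that $G_k\ge-\Lambda$. This now follows from $|B^\phi|\le10m$ and $|G_k(\phi)-B^\phi(\bar w_k)|\le\varepsilon$. The rest of Section A.3 is unchanged. The new value of $\Lambda$ multiplies $K$ by $O(n^2)$, which gives the stated bound. ∎

## Appendix C. Omitted Proofs in Section 5

In these examples, a policy is a first action, and the only reward is at the second state.

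### C.1 Proof of Theorem 10

**The class.** Let $\ell=2\log_2k$. The rewards are $R_{i,c}$, with $i\in[k]$ and $c\in\{0,1\}^\ell$. A transition is specified by passwords $p_1,\dots,p_k\in[k^2]$. In the table, $I$ ranges over dyadic subintervals of $[k]$, $j$ over $[\ell]$, and $b$ over $\{0,1\}$.

| Policy | Second state | Mean reward under $R_{i,c}$ |
|---|---|---|
| $\mathrm{arm}(c')$ | $c'$ | $\mathbb 1[c=c']$ |
| $\mathrm{scan}(I)$ | $I$ | $\frac12\mathbb 1[i\in I]$ |
| $\mathrm{ask}(i')$ | displays $p_{i'}$ with probability $1/k$, otherwise blank | $0$ |
| $\mathrm{read}(i',p,j,b)$ | $(i',j,b)$ if $p=p_{i'}$, otherwise blank | $\frac12\mathbb 1[i=i',\,c_j=b]$, or $0$ if blank |

The sets $\Pi$, $\mathcal R$ and $\mathcal S$ have size polynomial in $k$. Each vector $(V_P(\pi,R))_R$ equals the reward vector of a single state. Hence there is an exact aggregation of polynomial size.

**Stochastic upper bound.** Let $w$ be a distribution of $(i,c)$. Write $w(I)$, $w(i)$ and $w(c)$ for its marginal probabilities. The optimal value is $\max\{\frac12,\max_cw(c)\}$.

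A *race* between two policies repeatedly plays one of them, chosen uniformly, until a reward of $1$ is seen. Suppose their means are $\mu_0/2$ and $\mu_1/2$. Then policy $b$ wins with probability $\mu_b/(\mu_0+\mu_1)$, and the expected length is $4/(\mu_0+\mu_1)$. Generate a bit string as follows.

1. Starting from $[k]$, race the scans of the two halves of the current interval and move to the winner. This produces $i$ with probability $w(i)$. The expected cost is $\sum_Iw(I)\cdot4/w(I)\le4k$, where the sum is over non-singleton intervals of positive mass.
2. Play $\mathrm{ask}(i)$ until $p_i$ is displayed. The expected cost is $k$.
3. For each $j$, race $\mathrm{read}(i,p_i,j,0)$ against $\mathrm{read}(i,p_i,j,1)$ and record the winning bit. Averaged over $i$, the expected cost is at most $4k\ell$.

The $j$-th recorded bit has the law of $c_j$ under $w$.

Let $\alpha=\varepsilon/4$ and $s=\lceil\log((\ell+2)/\alpha)/(2\alpha^2)\rceil$. Generate $s$ independent strings, and let $\hat c$ be their bitwise majority. Play $\mathrm{arm}(\hat c)$ for $s$ rounds. Output it if its empirical mean exceeds $\frac12$, and output $\mathrm{scan}([k])$ otherwise.

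By Hoeffding's inequality, the following hold together with probability at least $1-\alpha$:

- if some $c$ has $w(c)\ge\frac12+\alpha$, then $\hat c=c$;
- the empirical mean is within $\alpha$ of $w(\hat c)$.

On this event, the output is $2\alpha$-optimal. The expected number of rounds is at most $n_0=sk(5+4\ell)+s$. Stop after $\lceil n_0/\alpha\rceil$ rounds, with an arbitrary output if the procedure has not finished. By Markov's inequality, this adds at most $\alpha$ to the error. The total error is at most $4\alpha=\varepsilon$.

**Hybrid lower bound.** Draw $c^\star$ and the passwords independently and uniformly. The adversary plays $R_{i_t,c^\star}$, where $i_t$ is the least index whose password has not been displayed. If there is no such index, it uses $i_t=1$. The policy $\mathrm{arm}(c^\star)$ has value $1$ in every round.

Call a round *lucky* if the learner plays $\mathrm{arm}(c^\star)$, or reads an index with its correct but undisplayed password.

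Consider a modified game in which arms and reads always return feedback $0$. In this game, a read also leads to the blank state whenever the password of its index has not been displayed. The two games can be coupled to agree until a round is lucky or all $k$ passwords have been displayed.

In the modified game, $c^\star$ and the undisplayed passwords are uniform given the history. Each round is therefore lucky with probability at most $1/k^2$. The expected number of displays is at most $T/k$, so all passwords are displayed with probability at most $T/k^2$.

For $T\le k^2/4$, neither event occurs with probability at least $\frac12$. In that case the learner's value is at most $\frac12$ in every round. The regret is always nonnegative, so its expectation is at least $T/4$. ∎

### C.2 Proof of Theorem 11

**Part (a).** We use a chain in which later rewards unlock policies for earlier ones, but not conversely. Related ideas appear in the computational separations of Blum (1994) and Bun (2020), and in Hazan and Koren (2016). Here the chain is hidden in the transition. A tree of keys keeps every fixed mixture learnable from noisy feedback.

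*The class.* Let $D=2^h$. Take the complete binary tree with leaves $1,\dots,D$ from left to right, and let $l(v)$ be the leftmost leaf under node $v$. A transition assigns a label $\lambda_v\in\{0,1\}^{h+1}$ to each node.

The key of the root is its label. The key of child $b\in\{0,1\}$ of $v$ is the concatenation of $\mathrm{key}(v)$, the bit $b$, and the child's label. Leaf keys have length $\ell=O(h^2)$. The length and direction bits of a string determine at most one node for which it could be the key. We say that the string *addresses* this node.

The rewards are $R_x$ for $x\in\{0,1\}^\ell$. For each string $u$ of length at most $\ell$, there are two policies.

- $\mathrm{scan}(u)$ reaches a state with mean reward $\frac12\mathbb 1[u\text{ is a prefix of }x]$.
- $\mathrm{enter}(u)$ reaches the state $S=\{\mathrm{key}(1),\dots,\mathrm{key}(l(v))\}$ if $u=\mathrm{key}(v)$ for some node $v$. Otherwise it reaches $S=\emptyset$. The mean reward is $\mathbb 1[x\in S]$.

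Thus $\log|\Pi|$ and $\log|\mathcal R|$ are $O(\ell)$. Taking one cell per state gives an exact aggregation with $\log|\Phi|=O(D\ell)$.

*Stochastic upper bound.* Let $w(u)$ be the probability that $u$ is a prefix of $x\sim w$. Call $u$ *heavy* if $w(u)\ge\alpha$, where $\alpha=\varepsilon/(4h)$.

The scan of the empty string has value $\frac12$, and no scan does better. Let $W$ be the total mass of the leaf keys. No enter policy has value above $W$.

If no key is heavy, then $W<\alpha$ and the empty scan is optimal. Otherwise, choose $v$ to maximize $l(v)$ among nodes with heavy keys. The leaves to the right of $l(v)$ are partitioned into at most $h$ complete subtrees. Their roots $v'$ satisfy $l(v')>l(v)$, so their keys are not heavy. Hence $\mathrm{enter}(\mathrm{key}(v))$ has value at least $W-h\alpha$. In both cases, the empty scan or some $\mathrm{enter}(u)$ with $u$ heavy is $\varepsilon/4$-optimal.

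Find the heavy strings by increasing length. Estimate $w(u)$ within $\alpha/4$ using $\mathrm{scan}(u)$. Keep $u$ if the estimate is at least $3\alpha/4$, and examine both one-bit extensions of every kept string. If all estimates are accurate, this keeps every heavy string, and at most $2/\alpha$ strings of each length. Abort if that limit is exceeded.

Finally, estimate the values of the resulting candidates within $\varepsilon/8$ and output the best. Hoeffding's inequality makes all estimates accurate with probability at least $1-\varepsilon/2$, using $O(\ell\alpha^{-3}\log(\ell/(\alpha\varepsilon)))$ rounds. The expected error is at most $\varepsilon$.

*Hybrid lower bound.* Draw the labels independently and uniformly. In round $t$, the adversary plays $R_{\mathrm{key}(t)}$, which is revealed afterwards. The policy $\mathrm{enter}(\mathrm{key}(D))$ always has value $1$. The learner's value exceeds $\frac12$ only if it enters the key of a node with $l(v)\ge t$. Call such a round *lucky*.

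Modify the game so that entering a string that addresses a node with $l(v)\ge t$ always leads to $\emptyset$. The two games agree until the first lucky round.

In the modified game, the history before round $t$ depends only on labels of nodes with $l(v)<t$. Round $t$ is therefore lucky with probability at most $2^{-(h+1)}=1/(2D)$. For $T\le D$, no round is lucky with probability at least $\frac12$. The expected regret is at least $T/4$.

**Part (b).** A transition is a list of bits $(c_x)_{x\in[D^2]}$. Policy $(x,c)$ reaches state $x$ if $c=c_x$, and a blank state with reward $0$ otherwise. For each $S\subset[D^2]$ with $|S|\le D$, there is a reward $R_S(x)=\mathbb 1[x\notin S]$. The stated sizes follow, with one cell per state.

A stochastic learner draws $x$ uniformly and plays $(x,0)$ once, which reveals $c_x$. It then outputs $(x,c_x)$. Under every mixture, the expected value is at least $1-1/D$.

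For the lower bound, draw the bits independently and uniformly. The adversary plays $R_{S_t}$, where $S_t$ is the set of indices used by the learner before round $t$. An old index has value $0$. A new index has expected value $\frac12$, since its bit is independent of the history. Revealing $R_{S_t}$ gives the learner no additional information.

For $T\le D$, some index $x$ is never used, and $(x,c_x)$ has value $1$ in every round. The expected regret is therefore at least $T/2$. ∎

## Appendix D. Support Lemmas

**Lemma 13 (Ville's inequality).** *If $(Y_j)$ is a nonnegative supermartingale with $Y_0=1$, then $\Pr(\sup_jY_j\ge y)\le1/y$ for all $y>0$.*

**Lemma 14 (Martingale concentration).** *Let $X_1,\dots,X_N$ be adapted, with conditional means $\mu_1,\dots,\mu_N$. Let $S=\sum_i(X_i-\mu_i)$ and $x>0$.*

*(a) If each $X_i$ lies in a fixed interval of length $c$, then $\Pr(|S|\ge x)\le2\exp(-2x^2/(Nc^2))$.*

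*(b) Suppose $|X_i|\le c$ and the conditional second moments are at most $\sigma^2$. Then, for $0<\lambda\le1/c$, we have $\Pr(|S|\ge x)\le2\exp(-\lambda x+\lambda^2\sigma^2N)$.*

Part (a) is the Azuma–Hoeffding inequality. For (b), the bound $e^y\le1+y+y^2$ for $|y|\le1$ shows that the conditional mean of $\exp(\pm\lambda(X_i-\mu_i))$ is at most $\exp(\lambda^2\sigma^2)$. Markov's inequality completes the proof.

**Lemma 15 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Let $\rho_1$ be uniform on $\Phi$, and let $\rho_{k+1}(\phi)\propto\rho_k(\phi)e^{\beta g_k(\phi)}$ for $\beta>0$ and arbitrary functions $g_k:\Phi\to[-\Lambda,\Lambda]$. Then, for every $\phi$,*
$$\sum_{k=1}^Kg_k(\phi)\le\sum_{k=1}^K\mathbb E_{\phi'\sim\rho_k}g_k(\phi')+\frac{\log|\Phi|}\beta+\frac{\beta\Lambda^2K}2.$$
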